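\documentclass[a4paper,11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks, urlcolor = blue, linkcolor = blue, citecolor = red}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cVpi}{\mathcal{V}^{\mathrm{pi}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}

\title[The size of minimax representations]{The size of minimax representations by zero-sum recursive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

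\begin{document}

\begin{abstract}
  Every monotone, additively and positively homogeneous function on $\R^n$ is a limit of value
  functions of finite recursive games. We ask whether these games can be taken small.
  We exhibit such a function, computable in polynomial time, that no recursive game of size
  $2^{n^\delta}$ approximates better than the midrange does. The game may have cycles, simultaneous
  moves and arbitrary real transition probabilities. We also show that passing from simultaneous
  moves to perfect information can have an exponential cost.
  Both results come from a comparison principle, by which the value of a small game respects an
  order that is only visible locally. If the state is hidden from the players, the obstruction
  disappears: games of polynomial size and duration then approximate exactly those functions of the
  class that are computable in nonuniform polynomial space.
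\end{abstract}

\maketitle

\section{Introduction}

In a finite {\em recursive game}~\cite{Eve57}, two players steer a token through a set $S$ of states
until it falls into one of $n$ terminals. Nothing is paid along the way, and terminal $i$ pays $x_i$
to the maximizer. The values of the states satisfy
\[
  u_s = \val_{a \in A_s,\, b \in B_s} \Big\{ \sum_{t \in S} P^{ab}_{st} u_t + \sum_{i=1}^n P^{ab}_{si} x_i \Big\} \enspace ,
\]
where $\val$ is the value of a matrix game in mixed strategies. If the play ends almost surely, the
value of the initial state is a function $f$ of $x$ such that
\begin{equation}
  \label{eq:axioms}
  x \leq x' \implies f(x) \leq f(x') \enspace , \qquad f(\lambda x + c \one) = \lambda f(x) + c
  \quad (\lambda \geq 0, \ c \in \R) \enspace .
\end{equation}
These functions are the coordinates of payment-free Shapley operators, and we call them
{\em payment-free}.

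Refining a theorem of Kolokoltsov~\cite{Kol92}, Akian, Gaubert and Hochart proved a converse. Every
payment-free function is a minimax of lotteries on at most two terminals, and it is approximated by
finite games with perfect information~\cite[Cor.~4.3 and~4.5]{AGH18}. They had numerical methods in
view, but their games are built on a net of the sphere and have exponential size. They also last a
single round. One may hope to do much better with many rounds, cycles and simultaneous moves, at least
when $f$ is easy to evaluate. The values of finite games with rational data can now be approximated in
polynomial time~\cite{ACIT26}. So it is natural to ask whether the axioms~\eqref{eq:axioms}, together
with efficient evaluation, characterize {\em small} recursive games.

In this paper, we show that they do not, and that the cost of a representation is governed by the
information available to the players. Our main result (Theorem~\ref{thm:main}) concerns the function
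\[
  f(x) = \min_{y \in \F_2^\nu} \ \max \{ x_e \mid y \text{ violates } e \} \enspace ,
\]
where $e$ ranges over the linear equations modulo $2$ in three of the $\nu$ unknowns. It is evaluated
by sorting and Gaussian elimination. Yet every recursive game of size at most $2^{\nu^{1/8}}$ has error
at least $1/2$ somewhere on the unit cube. The midrange $(\max_e x_e + \min_e x_e)/2$ is already that
accurate. No assumption is made on the duration of the game or on its numerical data, and the bound
also holds for discounted and mean payoff games.

We then show that the passage to perfect information is itself expensive
(Theorem~\ref{thm:perfect}). A perfect information game that approximates the value of $n \times n$
matrix games within $1/n$ has size $2^{n^{\Omega(1)}}$. Moreover, some recursive games have no
nontrivial approximation by perfect information games of subexponential size. Finally, we prove an
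efficient representation theorem for games whose state is hidden (Theorem~\ref{thm:blind}).
Such games of polynomial size approximate exactly the payment-free functions computable in nonuniform
polynomial space, among which is the function above.

The closest earlier results concern acyclic computation. A perfect information game without cycles is
a monotone real circuit. Exponential bounds for these are due to Pudl\'ak~\cite{Pud97} and to Haken and
Cook~\cite{HC99}, after Razborov~\cite{Raz85}. Tardos~\cite{Tar88} showed that such monotone bounds can
hold for functions computable in polynomial time, and the Boolean version of our function was treated
by G\"o\"os, Kamath, Robere and Sokolov~\cite{GKRS19}. Hertrich and Loho~\cite{HL24} bounded the size
of monotone maxout networks, which correspond to one player. Circuits of monotone linear programs,
which can solve matrix games, were introduced by de Oliveira Oliveira and Pudl\'ak~\cite{OP19}.
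Sheshadri~\cite{She26} obtained exponential bounds for such circuits when the bit length of the data is
charged. For the related questions on nonnegative rank, see~\cite{Hru20,Par26}. One cannot reach
recursive games by unfolding their cycles, since value iteration may need doubly exponentially many
steps~\cite{HIM14}. We claim no priority for the acyclic special cases of our bounds.

The main new tool is a maximum principle (Theorem~\ref{thm:maximum}), proved by transport duality.
It replaces the gate-by-gate induction of circuit complexity. We use it twice: additively, to select
a state of the game, and multiplicatively, to normalize the optimal strategies at that state. These
two uses correspond to the two homogeneities in~\eqref{eq:axioms}. The other ingredients are borrowed.
The pointer construction is that of Raz and McKenzie~\cite{RM99}, see also~\cite{GGKS20}. Spread sets
and the decay of Fourier coefficients follow~\cite{GLMWZ16,KMR17}. Lemma~\ref{lem:rank} adapts the rank
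method of Razborov~\cite{Raz90} and of Pitassi and Robere~\cite{PR17}. We made no attempt to optimize
the exponents.

\section{Preliminary results}
\label{sec:prelim}

\subsection{Games and their size}

We write $[n] = \{1,\dots,n\}$. A {\em stopping game} with $n$ terminals has a finite set $S$ of states,
an initial state $s_0$, and finite action sets $A_s$ and $B_s$ for the players Max and Min. Each triple
$(s,a,b)$ carries a real stage payoff $r^{ab}_s$ and a probability vector $P^{ab}_s$ on
$J = S \sqcup [n] \sqcup \{\dagger\}$, with $P^{ab}_{s\dagger} > 0$. For $x \in \R^n$, there is a unique
$u \in \R^J$ such that $u_i = x_i$ for $i \in [n]$, $u_\dagger = 0$, and
\begin{equation}
  \label{eq:shapley}
  u_s = \val_{a \in A_s,\, b \in B_s} \Big\{ r^{ab}_s + \sum_{t \in J} P^{ab}_{st} u_t \Big\} \enspace , \quad s \in S \enspace ,
\end{equation}
see~\cite{Sha53}. The {\em value function} of the game is $x \mapsto u_{s_0}$, and its {\em size} is the
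number of triples $(s,a,b)$. The game has {\em perfect information} if, for every $s$, one of the sets
$A_s$, $B_s$ is a singleton.

We denote by $\cV_N$ the set of pointwise limits of value functions of stopping games of size at most
$N$, and by $\cVpi_N$ the analogous set for perfect information. The undiscounted value of a finite
stochastic game is the limit of its discounted values~\cite{MN81}. Hence $\cV_N$ contains the value
function of every recursive game of size at most $N$, infinite plays paying $0$. It also contains the
discounted and mean payoff values of the games of size at most $N$ whose stage payoffs are convex
combinations of constants and coordinates of $x$. The same holds for $\cVpi_N$ under perfect information.

\subsection{Local properties}

Until the end of Section~\ref{sec:comparison}, we fix integers $d \leq k$ and $m \geq k^7$, and we assume
that $d$ exceeds a large absolute constant. The sets
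\[
  \Xi = [m]^k \enspace , \qquad \Upsilon = \{0,1\}^{[k] \times [m]}
\]
carry their uniform probability measures, both denoted by $\mu$. A {\em pointer} is a map
$\alpha : I \to [m]$ with $I \subset [k]$, and its size is $|\alpha| = |I|$. We write $\alpha \subset \xi$
if $\xi \in \Xi$ extends $\alpha$. For $y \in \Upsilon$ we put
$y(\alpha) = (y_{i,\alpha(i)})_{i \in I} \in \{0,1\}^I$. In particular $y(\xi) \in \{0,1\}^k$.
For an integer $w \geq 1$, the number of pointers of size at most $6w$ is at most
\begin{equation}
  \label{eq:count}
  (km+1)^{6w} \leq m^{7w} \enspace .
\end{equation}

We also fix a {\em consistent family}, in the spirit of~\cite{AD08}. This is a family of nonempty sets
$\cA_I \subset \{0,1\}^I$, for $|I| \leq d$, such that $\cA_{I'}$ is the projection of $\cA_I$ whenever
$I' \subset I$. Elements of $\cA_I$ are called {\em admissible}, and $y \models \alpha$ means that
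$y(\alpha)$ is admissible. If $y \models \alpha$ and $\alpha' \subset \alpha$, then $y \models \alpha'$.

Let $R = X \times Y \subset \Xi \times \Upsilon$ be a rectangle and $w \leq d$. A property of pairs
$(\xi,y)$ holds {\em $w$-locally on $R$} if one can assign to each $\xi \in X$ a pointer
$\alpha(\xi) \subset \xi$, of size at most $w$, so that the property holds for all $y \in Y$ with
$y \models \alpha(\xi)$. If two properties hold $w$-locally and $w'$-locally, with $w + w' \leq d$, then
their conjunction holds $(w+w')$-locally.

Two families $(x^\xi)_{\xi \in \Xi}$ and $(\tilde x^y)_{y \in \Upsilon}$ of vectors of $\R^n$ are
{\em locally ordered} if, for each $i \in [n]$, the inequality $x^\xi_i \leq \tilde x^y_i$ holds
$4$-locally on $\Xi \times \Upsilon$. The pointers may depend on $i$, so there need not be any pair with
$x^\xi \leq \tilde x^y$. We shall see that small games behave as if there were one.

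\subsection{Spread sets and cells}

For $X \subset \Xi$, let $X_\alpha = \{\xi \in X \mid \alpha \subset \xi\}$. A nonempty set $X$ is
{\em spread with core $\alpha$} if $X = X_\alpha$ and $\mu(X_\gamma) \leq m^{-|\gamma|/2} \mu(X)$ for every
pointer $\gamma$ whose domain is disjoint from that of $\alpha$.

\begin{lemma}
  \label{lem:spread}
  If $\mu(X) \geq m^{-\theta}$, then some $X_\alpha$ is spread with core $\alpha$, with
  $|\alpha| \leq 2\theta$ and $\mu(X_\alpha) \geq m^{-2\theta}$.
\end{lemma}

\begin{proof}
  Choose $\alpha$ maximizing $m^{|\alpha|/2} \mu(X_\alpha)$. Then $X_\alpha$ is spread with core $\alpha$.
  Both bounds follow from $m^{-\theta} \leq m^{|\alpha|/2} \mu(X_\alpha) \leq m^{-|\alpha|/2}$.
\end{proof}

For $T \subset [k]$, let $\chi_T(z) = \prod_{i \in T} (-1)^{z_i}$. Let $X$ be spread, with a core of
domain $I$, and let $Y \subset \Upsilon$ be nonempty. For $\xi \in X$, denote by $h_\xi$ the density of
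$(y(\xi)_i)_{i \notin I}$, when $y$ is uniform in $Y$, with respect to the uniform measure on
$\{0,1\}^{[k] \setminus I}$. Its Fourier coefficients are $\hat h_\xi(T) = \E_{y \in Y} \chi_T(y(\xi))$.

\begin{lemma}
  \label{lem:fourier}
  If $\mu(Y) \geq m^{-k}$, then $\E_{\xi \in X} |\hat h_\xi(T)| \leq m^{-|T|/6}$ for all
  $T \subset [k] \setminus I$. Consequently $\sum_{T \neq \emptyset} \E_{\xi \in X} |\hat h_\xi(T)| \leq 1/4$.
\end{lemma}

\begin{proof}
  Let $T \neq \emptyset$. The sign of $\hat h_\xi(T)$ depends only on the restriction $\gamma$ of $\xi$ to
  $T$. Call it $\epsilon_\gamma$. The quantity to be bounded is $\E_{y \in Y} Q(y)$, where
  \[
    Q(y) = \sum_{\gamma \in [m]^T} \frac{\mu(X_\gamma)}{\mu(X)} \, \epsilon_\gamma \, \chi_T(y(\gamma)) \enspace .
  \]
  This is a combination of distinct characters of $\Upsilon$ of degree $|T|$, and
  $\|Q\|_2^2 \leq m^{-|T|/2}$ because $X$ is spread. Bonami's inequality states that
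  $\|Q\|_q \leq (q-1)^{|T|/2} \|Q\|_2$ for $q \geq 2$~\cite[Th.~9.21]{ODo14}. With $q = k \log_2 m$,
  H\"older's inequality gives
  \[
    \E_{y \in Y} Q(y) \leq \mu(Y)^{-1/q} \|Q\|_q \leq \big( 2 \sqrt{q} \, m^{-1/4} \big)^{|T|} \leq m^{-|T|/6} \enspace ,
  \]
  since $k \leq m^{1/7}$ and $m$ is large. For the same reason, $(1 + m^{-1/6})^k - 1 \leq 1/4$.
\end{proof}

Let $w$ be a positive integer. A {\em cell of order $w$} is a rectangle $X \times Y$ such that
$\mu(X), \mu(Y) \geq m^{-w}$, the set $X$ is spread with some core $\alpha$, and $y(\alpha)$ is one and
the same admissible vector for all $y \in Y$. Necessarily $|\alpha| \leq w$. The whole space
$\Xi \times \Upsilon$ is a cell of every order.

\begin{lemma}
  \label{lem:regular}
  Let $X \times Y$ be a cell of order $w$, and let $w + w' \leq d$. At least half of the points
  $\xi \in X$ satisfy
  \[
    \mu \{ y \in Y \mid y \models \alpha \} \geq 2^{-w'-1} \mu(Y) \quad \text{for all } \alpha \subset \xi \text{ with } |\alpha| \leq w' \enspace .
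  \]
  In particular, a property that holds $w'$-locally on the cell holds at one of its points.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:fourier} and Markov's inequality, $h_\xi \geq 1/2$ everywhere for at least half of the
  $\xi \in X$. Fix such a $\xi$. Let $I$ be the domain of the core, $\beta \in \cA_I$ the vector of the
  cell, and $I'$ the domain of $\alpha$. Extend $\beta$ to $\beta' \in \cA_{I \cup I'}$. For $y$ uniform in
  $Y$, the vector $y(\xi)$ agrees with $\beta'$ on $I \cup I'$ with probability at least $2^{-|I'|-1}$,
  and then $y \models \alpha$.
\end{proof}

\section{Comparison theorems}
\label{sec:comparison}

The classical comparison argument for two solutions $u$ and $\tilde u$ of~\eqref{eq:shapley} looks at a
state where $u_s - \tilde u_s$ is largest. Here $u$ will depend on $\xi$ and $\tilde u$ on $y$. We first
show that one state can be made the largest, locally, on a whole cell.

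\subsection{A maximum principle}

\begin{theorem}
  \label{thm:maximum}
  Let $R = X \times Y$ be a cell of order $w \leq d/10$, and let $J$ be a nonempty set with
  $|J| \leq m^w$. For $j \in J$, let $\Phi_j(\xi,y) = u_j(\xi) - \tilde u_j(y)$, where $u_j : X \to \R$ and
  $\tilde u_j : Y \to \R$ are arbitrary. Then there are a cell $R' \subset R$ of order $10w$ and an index
  $j_0 \in J$ such that, for each $j \in J$, the inequality $\Phi_j \leq \Phi_{j_0}$ holds $6w$-locally on $R'$.
\end{theorem}

\begin{proof}
  Let $X^\circ \subset X$ be the set of points given by Lemma~\ref{lem:regular} with $w' = 6w$. Let $\Omega$
  be the set of pairs $(j,\alpha)$ such that $j \in J$, $|\alpha| \leq 6w$, and $\alpha \subset \xi$ for some
  $\xi \in X^\circ$. By~\eqref{eq:count}, $|\Omega| \leq m^{8w}$.

  Split the mass $\mu(y)$ of each $y \in Y$ equally among the pairs $(j,\alpha) \in \Omega$ with
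  $y \models \alpha$. Such pairs exist, since $\alpha$ may be empty. Each pair then receives a mass
  \[
    \theta_{j,\alpha} \geq 2^{-6w-1} \mu(Y) / |\Omega| \geq 2^{-6w-1} m^{-9w} \enspace .
  \]
  Consider the transport problem with marginals $\mu|_Y$ and $\theta$, in which $y$ may be sent to
  $(j,\alpha)$ only if $y \models \alpha$, at unit cost $\tilde u_j(y)$. We have just seen that it is
  feasible. By linear programming duality, there are real numbers $\psi(y)$ and $c_{j,\alpha}$ such that
  \begin{equation}
    \label{eq:dual}
    \psi(y) + c_{j,\alpha} \leq \tilde u_j(y) \quad \text{whenever } y \models \alpha \enspace ,
  \end{equation}
  with equality on the support of an optimal plan. Hence the set $Y_{j,\alpha}$ of those $y \in Y$ with
  $y \models \alpha$ for which equality holds has measure at least $\theta_{j,\alpha}$.

  For $\xi \in X^\circ$, put
  \[
    c_j(\xi) = \max_{\alpha \subset \xi, \ |\alpha| \leq 6w} c_{j,\alpha} \enspace , \qquad
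    \varphi(\xi) = \max_{j \in J} \big( u_j(\xi) - c_j(\xi) \big) \enspace .
  \]
  If $\alpha$ attains the first maximum and $y \models \alpha$, then
  $u_j(\xi) \leq \varphi(\xi) + c_{j,\alpha}$ and~\eqref{eq:dual} applies. Thus, for each $j$,
  \begin{equation}
    \label{eq:upper}
    \Phi_j(\xi,y) \leq \varphi(\xi) - \psi(y) \quad \text{$6w$-locally on } X^\circ \times Y \enspace .
  \end{equation}

  Some index $j_0$ attains the second maximum on a subset of $X^\circ$ of measure at least
  $\mu(X)/(2|J|) \geq m^{-3w}$. By Lemma~\ref{lem:spread}, this subset contains a spread set $X'$ with a
  core $\alpha_0$ of size at most $6w$, and $\mu(X') \geq m^{-6w}$. We have $(j_0,\alpha_0) \in \Omega$, and
  $u_{j_0} = \varphi + c_{j_0} \geq \varphi + c_{j_0,\alpha_0}$ on $X'$. Let $Y'$ be a largest subset of
  $Y_{j_0,\alpha_0}$ on which $y(\alpha_0)$ is constant. Then $\mu(Y') \geq 2^{-12w-1} m^{-9w} \geq m^{-10w}$,
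  so $R' = X' \times Y'$ is a cell of order $10w$. At every point of $R'$ we have
  $\Phi_{j_0}(\xi,y) \geq \varphi(\xi) - \psi(y)$. Together with~\eqref{eq:upper}, this proves the theorem.
\end{proof}

From now on, outside of statements that introduce their own $w$, we put $w = \lfloor d/3000 \rfloor$.

\begin{corollary}
  \label{coro:state}
  Consider locally ordered families $(x^\xi)$, $(\tilde x^y)$, and a stopping game with $|J| \leq m^w$.
  Let $u(\xi)$ and $\tilde u(y)$ be the solutions of~\eqref{eq:shapley} for the terminal payoffs $x^\xi$ and
  $\tilde x^y$, and let $\Phi_t = u_t(\xi) - \tilde u_t(y)$. Assume that $\Phi_{s_0} > 0$ everywhere. Then
  there are a cell $R$ of order $10w$ and a state $s \in S$ such that, for each $t \in J$, the inequality
  $\Phi_t \leq \Phi_s$ holds $6w$-locally on $R$.
\end{corollary}

\begin{proof}
  Theorem~\ref{thm:maximum}, applied to $\Xi \times \Upsilon$, gives $R$ and $s \in J$. If $s$ were a terminal
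  or $\dagger$, then $\Phi_s \leq 0$ would hold $4$-locally. By Lemma~\ref{lem:regular}, we would have
  $\Phi_{s_0} \leq \Phi_s \leq 0$ at some point, which is excluded.
\end{proof}

\subsection{Comparison for games with perfect information}

\begin{theorem}
  \label{thm:comparisonPI}
  Let $(x^\xi)$ and $(\tilde x^y)$ be locally ordered families in $\R^n$, and let
  $N + n \leq m^{d/10^4}$. Then every $v \in \cVpi_N$ satisfies
  \begin{equation}
    \label{eq:comparison}
    \min_{\xi \in \Xi} v(x^\xi) \leq \max_{y \in \Upsilon} v(\tilde x^y) \enspace .
  \end{equation}
\end{theorem}

\begin{proof}
  Suppose that~\eqref{eq:comparison} fails. The failure is a strict inequality involving finitely many
  values of $v$, so it persists under approximation. We may thus assume that $v$ is the value function of a
  stopping game with perfect information and size at most $N$.

  Replace each choice of a player, and each lottery, by a tree of binary moves. This leaves the value
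  unchanged, and the new game has $O(N(N+n))$ states. Its expected duration is bounded uniformly over the
  strategies. So we may also discount every binary move by a factor $1 - \lambda$, with $\lambda > 0$ small,
  and~\eqref{eq:comparison} still fails. We obtain a stopping game with $|J| \leq m^w$, whose equations read
  $u_s = (1-\lambda) \phi_s(u_t,u_{t'})$. Here $t,t' \in J$ depend on $s$, and $\phi_s$ is a maximum, a
  minimum, or a convex combination plus a constant. In each case
  \[
    \Phi_s \leq (1-\lambda) \max(\Phi_t, \Phi_{t'}) \enspace .
  \]
  Take $R$ and $s$ from Corollary~\ref{coro:state}. By Lemma~\ref{lem:regular}, at some point of $R$ the
  three numbers $\Phi_t$, $\Phi_{t'}$, $\Phi_{s_0}$ are at most $\Phi_s$. At this point
  $0 < \Phi_s \leq (1-\lambda) \Phi_s$, a contradiction.
\end{proof}

\subsection{Comparison for games with simultaneous moves}

A matrix game cannot be split into binary moves, and Theorem~\ref{thm:comparisonPI} is in fact false for
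$\cV_N$ (see the proof of Theorem~\ref{thm:perfect}). We need a stronger hypothesis. The consistent family
is {\em balanced} if $d \geq k/40$ and there is a function $D : \{0,1\}^k \to [-2^k,2^k]$ such that, whenever
$|I| \leq d$, the map
\[
  \pi_I : \beta \mapsto \E_z \big[ D(z) \one_{z|_I = \beta} \big]
\]
is the uniform probability on $\cA_I$. Here $z$ is uniform, and $D$ may take negative values. In this
subsection the family is balanced. For a function $F$ on $\Xi \times \Upsilon$, we define
\[
  L(F) = \E_{\xi,y} \big[ D(y(\xi)) \, F(\xi,y) \big] \enspace .
\]

Let $D_\beta$ be the restriction of $D$ to $\{z \mid z|_I = \beta\}$, seen as a function on
$\{0,1\}^{[k] \setminus I}$. If $T \subset [k] \setminus I$ and $|T| \leq d - |I|$, then $\hat D_\beta(T)$ is
$2^{|I|}$ times the integral of $\one_{z|_I = \beta} \chi_T$ against $\pi_{I \cup T}$. Therefore
\begin{equation}
  \label{eq:low}
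  |\hat D_\beta(T)| \leq \hat D_\beta(\emptyset) = 2^{|I|} \pi_I(\beta) \quad \text{for } |T| \leq d - |I| \enspace .
\end{equation}
The right-hand side is at least $1$ if $\beta$ is admissible, and is $0$ otherwise.

A {\em product} is a function $(p \otimes q)(\xi,y) = p(\xi) q(y)$. It is {\em nonnegative} if $p,q \geq 0$.
It is {\em null} if there is a pointer $\alpha$, of size at most $d$, such that $p(\xi) = 0$ unless
$\alpha \subset \xi$, and $q(y) = 0$ whenever $y \models \alpha$. Multiplying a null product by any product
gives a null product. Functions defined on a rectangle are extended by zero. The next two lemmas show that
$L$ is almost nonnegative on nonnegative products, and almost zero on sums of null products.

\begin{lemma}
  \label{lem:positive}
  Every cell $R$ of order $w \leq d/4$ satisfies $L(\one_R) \geq m^{-2w}/2$. Every nonnegative product
  $F \leq 1$ satisfies $L(F) \geq -m^{-d/9}$.
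\end{lemma}

\begin{proof}
  Let $X$ be spread, with a core $\alpha$ of domain $I$ and $|I| \leq d/4$. Let $Y$ have measure at least
  $m^{-k}$, with $y(\alpha) = \beta$ on $Y$. Put $h = \E_{\xi \in X} h_\xi$. By Parseval's formula,
  $L(\one_{X \times Y}) = \mu(X) \mu(Y) \sum_T \hat D_\beta(T) \hat h(T)$. We use~\eqref{eq:low} when
  $|T| \leq d - |I|$, the bound $|\hat D_\beta(T)| \leq 2^k$ otherwise, and Lemma~\ref{lem:fourier} in both
  cases. As $\hat h(\emptyset) = 1$, we get
  \begin{equation}
    \label{eq:piece}
    L(\one_{X \times Y}) \geq \mu(X) \mu(Y) \Big( \frac34 \hat D_\beta(\emptyset) - 4^k m^{-d/8} \Big) \enspace .
  \end{equation}
  Since $d \geq k/40$ and $m$ is large, $3 \cdot 4^k m^{-d/8} \leq m^{-d/9} \leq 1/4$. The first claim follows.

  Let now $X \times Y$ be any rectangle. Using Lemma~\ref{lem:spread}, remove from $X$ spread subsets with
  cores of size at most $d/4$, until the remainder has measure less than $m^{-d/8}$. For each such subset,
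  split $Y$ according to $y(\alpha)$, and discard the parts of measure less than $m^{-k}$.
  Inequality~\eqref{eq:piece} applies to the pieces that are kept. The rest of the rectangle has measure at
  most $m^{-d/8} + 2^k m^{-k}$, and $|D| \leq 2^k$. Hence
  $L(\one_{X \times Y}) \geq -3 \cdot 4^k m^{-d/8} \geq -m^{-d/9}$. Finally, a nonnegative product bounded by $1$
  can be written $p \otimes q$ with $0 \leq p,q \leq 1$. It is then the average of the indicator functions of
  the rectangles $\{p > \rho\} \times \{q > \rho'\}$, for $\rho,\rho' \in [0,1]$.
\end{proof}

In the next lemma, the individual products may be arbitrarily larger than their sum. This is what allows
arbitrary numerical data in the game.

\begin{lemma}
  \label{lem:rank}
  If $F$ is a sum of $r$ null products, then $|L(F)| \leq 4^k \sqrt{r} \, m^{-d/2} \|F\|_\infty$.
\end{lemma}

\begin{proof}
  Let $C(\xi,y) = \chi_{[k]}(y(\xi))$ and $G(\xi,y) = C(\xi,y) D(y(\xi)) F(\xi,y)$, so that $L(F) = \E[CG]$.
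  We first bound the rank of the matrix $G$.

  A null product with a pointer $\alpha$ of domain $I$ is a sum of at most $2^k$ products, each supported on
  a rectangle $\Xi_\alpha \times \{y \mid y(\alpha) = \beta\}$ with $\beta$ not admissible. By~\eqref{eq:low},
  $D_\beta$ only involves characters of degree greater than $d - |I|$. So $\chi_{[k] \setminus I} D_\beta$ has
  degree less than $k - d$. The matrix $\chi_T(y(\xi))$ has at most $m^{|T|}$ distinct rows. Hence
  $C(\xi,y) D(y(\xi))$ has rank at most $2^k m^{k-d}$ on that rectangle. Entrywise multiplication by a product
  does not increase the rank, so $G$ has rank at most $4^k r m^{k-d}$.

  Let $\Pi$ be the orthogonal projection of $L^2(\Upsilon)$ onto the row space of $G$. The $m^k$ rows $C_\xi$ of
  $C$ are distinct characters, so they are orthonormal, and $\sum_\xi \|\Pi C_\xi\|_2^2$ is at most the rank of
  $G$. By the Cauchy--Schwarz inequality,
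  \[
    |L(F)| = |\E_\xi \langle \Pi C_\xi, G_\xi \rangle| \leq (4^k r m^{-d})^{1/2} \|G\|_\infty \enspace ,
  \]
  and $\|G\|_\infty \leq 2^k \|F\|_\infty$.
\end{proof}

An assignment $\xi \mapsto \alpha(\xi) \subset \xi$ on a rectangle $R = X \times Y$ partitions $R$ into the rectangles
\begin{equation}
  \label{eq:split}
  \begin{aligned}
    R^+_\alpha &= \{\xi \in X \mid \alpha(\xi) = \alpha\} \times \{y \in Y \mid y \models \alpha\} \enspace , \\
    R^-_\alpha &= \{\xi \in X \mid \alpha(\xi) = \alpha\} \times \{y \in Y \mid y \not\models \alpha\} \enspace .
  \end{aligned}
\end{equation}
The restriction of any product to $R^-_\alpha$ is null.

\begin{proposition}
  \label{prop:identity}
  Let $R$ be a cell of order $W \leq d/300$. A sum of at most $m^W$ nonnegative products, one of which is
  the constant $1$, cannot coincide on $R$ with a sum of at most $m^W$ null products.
\end{proposition}

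\begin{proof}
  Suppose that $\sum_j F_j = Z$ is such an identity on $R$, with $F_j = p_j \otimes q_j$ and $F_0 = 1$. For
  $\eta > 0$, apply Theorem~\ref{thm:maximum} to $u_j = \log(p_j + \eta)$ and $\tilde u_j = -\log(q_j + \eta)$.
  There are finitely many possibilities for the cell, the index and the assignments of pointers, so the same
  ones occur along a sequence $\eta \to 0$. In the limit we obtain a cell $R' \subset R$ of order $10W$ and an
  index $j_0$ such that each inequality $F_j \leq F_{j_0}$ holds $6W$-locally on $R'$.

  Multiply the identity by the nonnegative product that equals $1/F_{j_0}$ on $R' \cap \{F_{j_0} > 0\}$ and
  vanishes elsewhere. This gives $\sum_j F'_j = Z'$ on $\Xi \times \Upsilon$, where $Z'$ is a sum of at most $m^W$
  null products. For $j \neq j_0$, we have $F'_j \leq 1$ locally on $R'$. By~\eqref{eq:split}
  and~\eqref{eq:count}, $F'_j$ is then the sum of at most $m^{7W}$ nonnegative products bounded by $1$, with
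  disjoint supports, and of at most $m^{7W}$ null products. Since $F_{j_0} \geq F_0 = 1$ locally, the function
  $F'_{j_0} - \one_{R'}$ vanishes $6W$-locally on $R'$. So it is a sum of at most $2m^{7W}$ null products.

  Moving all null products to the right, we get a function $F$ with two descriptions. It is the sum of
  $\one_{R'}$ and of at most $m^{8W}$ nonnegative products bounded by $1$, with $\|F\|_\infty \leq m^W$. It is
  also a sum of at most $m^{9W}$ null products. Lemmas~\ref{lem:positive} and~\ref{lem:rank} give
  \[
    \tfrac12 m^{-20W} - m^{8W - d/9} \leq L(F) \leq 4^k m^{11W/2 - d/2} \enspace .
  \]
  As $W \leq d/300$, the left-hand side is at least $\frac12 m^{-d/15} - m^{-d/12}$, and the right-hand side is at
  most $m^{-d/3}$. This is a contradiction.
\end{proof}

\begin{theorem}
  \label{thm:comparison}
  Assume that the consistent family is balanced. Let $(x^\xi)$ and $(\tilde x^y)$ be locally ordered families
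  in $\R^n$, and let $N + n \leq m^{d/10^4}$. Then every $v \in \cV_N$ satisfies~\eqref{eq:comparison}.
\end{theorem}

\begin{proof}
  Suppose not. As before, we may assume that $v$ is the value function of a stopping game of size at most $N$.
  Then $N, |J| \leq m^w$ and $\varepsilon := \min_\xi u_{s_0}(\xi) - \max_y \tilde u_{s_0}(y) > 0$. Take $R$ and $s$
  from Corollary~\ref{coro:state}.

  Let $M(\xi)$ and $\tilde M(y)$ be the matrices in~\eqref{eq:shapley} at the state $s$. Let $\sigma(\xi)$ be optimal
  for Max in $M(\xi)$, and $\tau(y)$ be optimal for Min in $\tilde M(y)$. The slacks
  \[
    g_b(\xi) = \sum_a \sigma_a(\xi) M_{ab}(\xi) - u_s(\xi) \enspace , \qquad
    \tilde g_a(y) = \tilde u_s(y) - \sum_b \tilde M_{ab}(y) \tau_b(y)
  \]
  are nonnegative. The stage payoffs cancel in $M - \tilde M$, so that
  \[
    \sum_b g_b \otimes \tau_b + \sum_a \sigma_a \otimes \tilde g_a
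    = \sum_{a,b,t} P^{ab}_{st} \, (\sigma_a \otimes \tau_b) (\Phi_t - \Phi_s) \enspace .
  \]
  Put $\lambda = \min_{a,b} P^{ab}_{s\dagger} > 0$ and $Q^{ab}_t = P^{ab}_{st} - \lambda \one_{t = \dagger} \geq 0$. Since
  $\Phi_\dagger = 0$ and $\sum_{a,b} \sigma_a \otimes \tau_b = 1$, the last identity can be rewritten as
  \begin{equation}
    \label{eq:identity}
    \begin{aligned}
      0 = \lambda \varepsilon &+ \lambda (\Phi_{s_0} - \varepsilon) + \sum_b g_b \otimes \tau_b + \sum_a \sigma_a \otimes \tilde g_a \\
      &+ \lambda (\Phi_s - \Phi_{s_0}) + \sum_{a,b,t} Q^{ab}_t \, (\sigma_a \otimes \tau_b) (\Phi_s - \Phi_t) \enspace .
    \end{aligned}
  \end{equation}
  The first line is a sum of nonnegative products, because
  \[
    \Phi_{s_0} - \varepsilon = (u_{s_0} - \min u_{s_0}) \otimes 1 + 1 \otimes (\max \tilde u_{s_0} - \tilde u_{s_0}) \enspace .
  \]
  In the second line, each difference $\Phi_s - \Phi_t$ has the form $p(\xi) + q(y)$ and is nonnegative
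  $6w$-locally on $R$. Consider the corresponding partition~\eqref{eq:split}. On a nonempty $R^+_\alpha$, let $c$
  be the minimum of $p$. Then $p - c \geq 0$ and $q + c \geq 0$ there, so $\Phi_s - \Phi_t$ is a sum of two nonnegative
  products. Its restriction to $R^-_\alpha$ is a sum of two null products. Both types are preserved when we multiply
  by $Q^{ab}_t \, \sigma_a \otimes \tau_b$.

  Thus the right-hand side of~\eqref{eq:identity} splits, on $R$, into nonnegative products and null products.
  The number of each kind is at most $2N + 3 + 2m^{7w}(N|J| + 1) \leq m^{10w}$. After division by $\lambda \varepsilon$,
  this contradicts Proposition~\ref{prop:identity} with $W = 10w$.
\end{proof}

\section{Applications}

\subsection{A Shapley operator with no small representation}

Let $\mathcal{E}_\nu$ be the set of equations $y_i + y_j + y_l = \beta$ over $\F_2$, with $1 \leq i < j < l \leq \nu$
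and $\beta \in \F_2$, and let $n = |\mathcal{E}_\nu| = 2\binom{\nu}{3}$. For $x \in \R^{\mathcal{E}_\nu}$, put
\[
  f_\nu(x) = \min_{y \in \F_2^\nu} \ \max \{ x_e \mid y \text{ violates } e \} \enspace .
\]
This function is payment-free. We have $f_\nu(x) \leq t$ if and only if the equations $e$ with $x_e > t$ have a
common solution. Since $f_\nu(x)$ is a coordinate of $x$, it is computable in polynomial time.

\begin{theorem}
  \label{thm:main}
  Let $\nu$ be large enough, and let $v \in \cV_N$ with $N \leq 2^{\nu^{1/8}}$. Then there are
  $x, \tilde x \in \{0,1\}^n$ such that
  \[
    f_\nu(x) = 1 \enspace , \qquad f_\nu(\tilde x) = 0 \enspace , \qquad v(x) \leq v(\tilde x) \enspace .
  \]
  In particular, the value function of every recursive game of size at most $2^{\nu^{1/8}}$ differs from
  $f_\nu$ by at least $1/2$ at some point of $\{0,1\}^n$.
\end{theorem}

\begin{proof}
  Let $k$ be the largest multiple of $3$ not exceeding $\nu^{1/8}$. Put $m = \lfloor \nu/k \rfloor \geq k^7$ and
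  $d = \lfloor k/36 \rfloor$. By~\cite{Bol88}, there is a cubic graph with $g = 2k/3$ vertices in which every set $U$
  of at most $g/2$ vertices has an edge boundary $\partial U$ of size at least $|U|/6$. Identify its edges with
  $[k]$. Fix a vertex $o$, and let $b(U) = 1$ if $o \in U$, and $b(U) = 0$ otherwise. The equations
  \begin{equation}
    \label{eq:tseitin}
    \sum_{i \in \partial U} z_i = b(U) \pmod 2 \enspace ,
  \end{equation}
  taken for the $g$ singletons $U$, have no common solution, since their sum reads $0 = 1$.

  We build a balanced family as in Grigoriev's construction~\cite{Gri01}. Let $\cU$ be the collection of sets $U$
  with $|U| \leq g/2$ and $|\partial U| \leq d$. Every such set has $|U| \leq 6d \leq g/4$. Hence, for $|I| \leq d$, the
  collection $\cU_I = \{U \in \cU \mid \partial U \subset I\}$ is a group under symmetric difference. The maps
  $\partial$ and $b$ are additive on it. Also $\partial U = \emptyset$ forces $U = \emptyset$, so $\partial$ is
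  injective on $\cU$. Put
  \[
    D = \sum_{U \in \cU} (-1)^{b(U)} \chi_{\partial U} \enspace .
  \]
  Then $|D| \leq 2^k$ and $\E D = 1$. Let $\cA_I \subset \{0,1\}^I$ be the set of solutions of the
  equations~\eqref{eq:tseitin} with $U \in \cU_I$. The conditional expectation of $D$ given $z|_I$ is the sum of
  the terms with $U \in \cU_I$, which equals $|\cU_I| \one_{\cA_I}$. So $\cA_I$ is nonempty and $\pi_I$ is the uniform
  probability on it. The $\pi_I$ are marginals of one another, so their supports form a consistent family,
  which is balanced.

  Identify $[k] \times [m]$ with a subset of $[\nu]$, and extend each $y \in \Upsilon$ by zeros. Let $x^\xi$ be the
  indicator vector of the $g$ equations obtained from~\eqref{eq:tseitin}, for singletons $U$, by substituting the
  unknown $y_{i,\xi_i}$ for $z_i$. Let $\tilde x^y$ be the indicator vector of the equations that $y$ satisfies.
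  Then $f_\nu(x^\xi) = 1$ and $f_\nu(\tilde x^y) = 0$ for all $\xi$ and $y$.

  These families are locally ordered. Indeed, if $x^\xi_e = 0$, the empty pointer will do. If $x^\xi_e = 1$, then $e$
  comes from a singleton $U \in \cU$. Let $\alpha$ be the restriction of $\xi$ to the three edges of $\partial U$.
  Then $y \models \alpha$ implies $\tilde x^y_e = 1$. Finally, $m^{d/10^4} = 2^{\Omega(\nu^{1/8} \log \nu)}$ exceeds
  $N + n$ for large $\nu$, and Theorem~\ref{thm:comparison} applies.
\end{proof}

\begin{remark}
  Convexity does not help. Keep the graph above, let $m \geq k^7$ be arbitrary and $\nu = km$, and consider
  $\rho(x) = \max_\xi \langle x^\xi, x \rangle / g$. Up to the sign of $x$, this is a coherent risk measure, and it is
  the value of a game of size $m^k$ with a single move of Max. We have $\rho(x^\xi) = 1$ and
  $\rho(\tilde x^y) \leq 1 - 1/g$. So every recursive game that approximates $\rho$ on the unit cube with an error less
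  than $1/(2g)$ has size $m^{\Omega(k)}$. Here the one-round representation is optimal up to a fixed power.
\end{remark}

\subsection{The cost of perfect information}

\begin{theorem}
  \label{thm:perfect}
  \begin{enumerate}
    \item Let $n$ be large enough. If $v \in \cVpi_N$ and $|v(A) - \val A| \leq 1/n$ for all matrices
      $A \in [0,1]^{n \times n}$, then $N > 2^{n^{1/60}}$.
    \item There are $\delta > 0$ and a sequence of recursive games, of sizes $N_c \to \infty$ and with payment-free
      value functions $f_c$, such that every $v \in \cVpi_N$ with $N \leq 2^{N_c^\delta}$ differs from $f_c$ by at
      least $1/2 - o(1)$ at some vertex of the unit cube.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We use a linear form of the pigeonhole principle. Take a large integer $c$, pigeons $p \in [c+1]$ and holes
  $h \in [c]$. The pigeon $p$ owns Boolean variables $z_{p,h}$, for $1 \leq h \leq c-1$. The hole $h$ owns Boolean
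  variables $z'_{p,h}$, for $1 \leq p \leq c$. There are $k = 2c^2 - 1$ variables. With the conventions
  $z_{p,0} = z'_{0,h} = 0$ and $z_{p,c} = z'_{c+1,h} = 1$, define $K = c(c+1) \leq k$ affine functions
  \[
    \ell_{p,h} = (z_{p,h} - z_{p,h-1}) - (z'_{p,h} - z'_{p-1,h}) \enspace .
  \]
  Their sum is identically $(c+1) - c = 1$ on $\R^k$.

  A matching between pigeons and holes gives values to the variables of the vertices that it covers:
  $z_{p,h} = 1$ when the partner of $p$ is at most $h$, and $z'_{p,h} = 1$ when the partner of $h$ is at most $p$.
  Put $d = c$. Let $\cA_I$ be the set of vectors so obtained from the matchings that cover the owners of all
  variables in $I$. At most $|I|$ edges are needed for this, and a matching with fewer than $c$ edges can be
  extended to cover any further vertex. So the family is consistent. If $I$ is the set of variables of
  $\ell_{p,h}$, then $\ell_{p,h} = 0$ on $\cA_I$, since both brackets equal $1$ if $p$ is matched to $h$, and $0$
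  otherwise.

  Let $m = k^7$ and $\nu = km$. A {\em row} is a triple $r = (p,h,\alpha)$, where $\alpha$ is a pointer whose domain
  is the set of variables of $\ell_{p,h}$. There are at most $Km^4 \leq k^{29}$ rows. Let
  $\ell_r(y) = \ell_{p,h}(y(\alpha))$, an affine function on $\R^\nu$. The families
  \[
    x^\xi_r = \one_{\alpha \subset \xi} \enspace , \qquad \tilde x^y_r = \one_{\ell_r(y) = 0}
  \]
  are locally ordered. Let $e_1,\dots,e_\nu$ be the canonical basis of $\R^\nu$ and $e_0 = 0$. Define
  $M_{rj} = \ell_r(\nu e_j)/(4\nu)$ for $0 \leq j \leq \nu$, so that $|M_{rj}| \leq 1/3$. Put
  $\varepsilon = 1/(4 \nu K) \geq 1/(4k^9)$. In the matrix game $M$:
  \begin{itemize}
    \item the uniform strategy $\sigma^\xi$ on the $K$ rows with $x^\xi_r = 1$ yields $\varepsilon$ against every column;
    \item the strategy $\tau^y$ that gives probability $y_j/\nu$ to each column $j \geq 1$, and the rest to column $0$,
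      yields $\ell_r(y)/(4\nu)$ against row $r$, hence $0$ if $\tilde x^y_r = 1$.
  \end{itemize}

  (1) Take the largest $c$ with $k^{29} \leq n$. Then $c \geq n^{1/60}$ and $\varepsilon > 2/n$. Let
  $A(x)_{rj} = x_r (1/2 + M_{rj})$, made square of order $n$ by repeating rows and columns. The families $A(x^\xi)$ and
  $A(\tilde x^y)$ are locally ordered. The two strategies above show that $\val A(x^\xi) \geq 1/2 + \varepsilon$ and
  $\val A(\tilde x^y) \leq 1/2$. So $v$ violates~\eqref{eq:comparison}. By Theorem~\ref{thm:comparisonPI},
  $N + n^2 > m^{c/10^4}$, which gives $N > 2^c$.

  (2) The game has one terminal for each row, and a counter that starts at $0$. Put $H = \lceil \varepsilon^{-2} \rceil$.
  While the counter is strictly between $-H$ and $H$, the players simultaneously choose a row $r$ and a column $j$.
  Min may then stop the game at the terminal $r$. If she does not, the counter increases by one with probability
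  $1/2 + M_{rj} - \varepsilon/2$, and otherwise decreases by one. At $H$, Max chooses any terminal, and at $-H$, Min does.
  The play ends almost surely, so the value function $f_c$ is payment-free. The size $N_c$ is polynomial in $c$.

  For the payoffs $x^\xi$, let Max always play $\sigma^\xi$. Every stop pays $1$, and so does reaching $H$. With
  $\kappa = (1-\varepsilon)/(1+\varepsilon)$, the process equal to $\kappa^{\text{counter}}$, and to $0$ after a stop, is a
  supermartingale. Hence $f_c(x^\xi) \geq 1 - \kappa^H$. For the payoffs $\tilde x^y$, let Min always play $\tau^y$, and
  stop exactly when $\tilde x^y_r = 0$. Such rows exist because $\sum \ell_{p,h} = 1$, so reaching $-H$ pays $0$.
  The same argument with $\kappa^{-\text{counter}}$ gives $f_c(\tilde x^y) \leq \kappa^H$. By
  Theorem~\ref{thm:comparisonPI}, every $v \in \cVpi_N$ with $N \leq 2^c$ has error at least $1/2 - \kappa^H$ at one of
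  these points, and $\kappa^H \leq e^{-2/\varepsilon} \to 0$.
\end{proof}

\begin{remark}
  The accuracy in the first statement cannot be taken constant. Max has an $\varepsilon$-optimal strategy that is
  uniform on a multiset of $O(\varepsilon^{-2} \log n)$ rows~\cite{Alt94,LY94}. Letting him announce this multiset
  gives a perfect information game of size $n^{O(\varepsilon^{-2} \log n)}$ and error $\varepsilon$.
\end{remark}

\subsection{Representation by games with a hidden state}

A {\em blind game} has a finite set of states, an initial law, and a fixed number of stages. Each stage $t$ belongs to
one player, who publicly announces a bit $b$. The state, which nobody observes, then moves according to a stochastic
matrix $P_{t,b}$. The final state determines a terminal $i$, which pays $x_i$. The value function is an iterated minimum
and maximum of stochastic linear forms, so it is payment-free. The {\em size} of the game is the number of states plus
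the number of stages.

The next proof checks a repeated message by a secret fingerprint, a device used for space-bounded verifiers by Condon
and Lipton, see~\cite{Con93}. The link between partial observation and polynomial space goes back to~\cite{PT87}.
What makes a small state space sufficient here is that the lotteries of~\cite[Cor.~4.3]{AGH18} involve only two terminals.

\begin{theorem}
  \label{thm:blind}
  For a sequence of payment-free functions $f_n : \R^n \to \R$, the following are equivalent.
  \begin{enumerate}
    \item Given $n$, $\ell$ and $a \in \{0,\dots,\ell\}^n$, an integer within distance $1$ of $f_n(a)$ can be computed in
      space polynomial in $n$ and $\ell$, with an advice string of polynomial length depending only on $n$ and $\ell$.
    \item For all $n$ and $\ell$, there is a blind game of size polynomial in $n$ and $\ell$ whose value function $v$
      satisfies $|v(x) - f_n(x)| \leq \|x\|_\infty / \ell$ on $\R^n$.
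  \end{enumerate}
\end{theorem}

\begin{proof}
  Assume (2). Take as advice the game for the parameter $4\ell$, with its probabilities rounded to polynomially many
  bits, so that the value at $a$ changes by at most $1/4$. A depth-first search of the tree of announcements computes
  this value in polynomial space. Rounding to the nearest integer gives (1).

  Assume (1), and write $f = f_n$. Subtracting $1$ from the output and truncating at $0$, we obtain an integer $\phi(a) \geq 0$
  with $\phi(a) \leq f(a) \leq \phi(a) + 2$. Call a pair $(a,t)$ {\em legal} if $a \in \{0,\dots,\ell\}^n$ and $t$ is an integer
  with $0 \leq t \leq \phi(a)$. Let $\Delta_{a,t}$ be the set of stochastic vectors $p$ with $\langle p,a \rangle \geq t$. It is
  nonempty for a legal pair, as $f(a) \leq \max_i a_i$. Put
  \[
    g(x) = \max_{(a,t) \text{ legal}} \ \min_{p \in \Delta_{a,t}} \langle p,x \rangle \enspace .
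  \]
  By duality, the inner minimum equals $\max_{\lambda \geq 0} \{ \lambda t + \min_i (x_i - \lambda a_i) \}$. This is at most
  $f(x)$, by~\eqref{eq:axioms} and $t \leq f(a)$. For $x \in [0,1]^n$, the choice $a = \lfloor \ell x \rfloor$, $t = \phi(a)$ gives
  $g(x) \geq t/\ell \geq f(x) - 3/\ell$. So $|f - g| \leq 3/\ell$ on the unit cube.

  By~\cite{SM73}, there is a quantified Boolean formula of polynomial size, with a matrix $\Psi$ in $3$-conjunctive normal
  form, which is true exactly when its free variables are the binary encoding of a legal pair. The game has four phases.
  \begin{itemize}
    \item Max announces the free variables. Then the quantified variables are announced in order, the existential ones by
      Max and the universal ones by Min. Let $z \in \{0,1\}^K$ be the whole string.
    \item Min announces a challenge, which is either a clause of $\Psi$ or a pair $(i,j) \in [n]^2$.
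    \item Max announces a string $z' \in \{0,1\}^K$, meant to be a copy of $z$.
    \item Max names a terminal $i^+$, and Min names a terminal $i^-$.
  \end{itemize}
  Challenges and terminals are announced through fixed surjections from bit strings of logarithmic length. Let $q$ be the
  least power of $2$ with $q \geq K\ell$. The hidden state contains a uniform element $\theta \in \F_q$, drawn initially, and the
  running value of $\sum_{h=1}^K (z_h - z'_h) \theta^h$. It also records the challenge, $i^+$, $i^-$, and the $O(\log (2\ell))$ bits
  of $z'$ that concern the challenge. These are the variables of the clause, or the digits of $a_i$, $a_j$ and $t$.
  The number of states is polynomial.

  A last transition selects the outcome. If the sum is nonzero, the outcome is $i^-$. Suppose that it is zero. For a clause,
  the outcome is $i^+$ if $z'$ satisfies it, and $i^-$ otherwise. For a pair with $a_i > t > a_j$, it is the lottery on $\{i,j\}$
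  under which the mean of $a$ is $t$. For any other pair, it is $i$ if $a_i \geq t$, and $i^+$ otherwise.

  Fix $x \in [0,1]^n$. It is optimal to name terminals with $x_{i^+} = \max x$ and $x_{i^-} = \min x$. If $z' \neq z$, the sum
  vanishes for at most $K$ values of $\theta$, so the expected payoff is at most $\min x + 1/\ell$. Hence the value is within
  $1/\ell$ of that of the game in which $z' = z$ is imposed. In the latter game, if Max starts with an illegal string, Min can
  falsify a clause and obtain $\min x$. If he starts with a legal pair, he can satisfy all clauses. The outcomes of the
  challenges are then $i^+$ or elements of $\Delta_{a,t}$, and they include all extreme points of $\Delta_{a,t}$. So the
  latter game has value $g(x)$.

  Thus $|v - f| \leq 4/\ell$ on the unit cube. By~\eqref{eq:axioms}, $|v(x) - f(x)| \leq 8 \|x\|_\infty / \ell$ on $\R^n$.
  Replacing $\ell$ by $8\ell$ gives (2).
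\end{proof}

\begin{corollary}
  The function $f_\nu$ is approximated within $\varepsilon \|x\|_\infty$ by blind games of size polynomial in $\nu$ and
  $1/\varepsilon$. For large $\nu$, every recursive game with an observed state and an error less than $1/2$ on the unit
  cube has size greater than $2^{\nu^{1/8}}$.
\end{corollary}

\begin{proof}
  Combine Theorems~\ref{thm:blind} and~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH18} M.~Akian, S.~Gaubert, and A.~Hochart, \emph{Minimax representation of nonexpansive functions and application to zero-sum recursive games}, J. Convex Anal. \textbf{25} (2018); arXiv:1605.04518.

\bibitem{Alt94} I.~Alth\"ofer, \emph{On sparse approximations to randomized strategies and convex combinations}, Linear Algebra Appl. \textbf{199} (1994).

\bibitem{ACIT26} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke, \emph{Approximating the values of concurrent stochastic games in polynomial time}, arXiv:2612.28612.

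\bibitem{AD08} A.~Atserias and V.~Dalmau, \emph{A combinatorial characterization of resolution width}, J. Comput. System Sci. \textbf{74} (2008).

\bibitem{Bol88} B.~Bollob\'as, \emph{The isoperimetric number of random regular graphs}, European J. Combin. \textbf{9} (1988).

\bibitem{Con93} A.~Condon, \emph{The complexity of the max word problem and the power of one-way interactive proof systems}, Comput. Complexity \textbf{3} (1993).

\bibitem{Eve57} H.~Everett, \emph{Recursive games}, Contributions to the Theory of Games III, Ann. of Math. Stud. 39, Princeton, 1957.

\bibitem{GGKS20} A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov, \emph{Monotone circuit lower bounds from resolution}, Theory Comput. \textbf{16} (2020).

\bibitem{GKRS19} M.~G\"o\"os, P.~Kamath, R.~Robere, and D.~Sokolov, \emph{Adventures in monotone complexity and TFNP}, ITCS 2019.

\bibitem{GLMWZ16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, \emph{Rectangles are nonnegative juntas}, SIAM J. Comput. \textbf{45} (2016).

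\bibitem{Gri01} D.~Grigoriev, \emph{Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity}, Theoret. Comput. Sci. \textbf{259} (2001).

\bibitem{HC99} A.~Haken and S.~A. Cook, \emph{An exponential lower bound for the size of monotone real circuits}, J. Comput. System Sci. \textbf{58} (1999).

\bibitem{HIM14} K.~A. Hansen, R.~Ibsen-Jensen, and P.~B. Miltersen, \emph{The complexity of solving reachability games using value and strategy iteration}, Theory Comput. Syst. \textbf{55} (2014).

\bibitem{HL24} C.~Hertrich and G.~Loho, \emph{Neural networks and (virtual) extended formulations}, arXiv:2411.03006.

\bibitem{Hru20} P.~Hrube\v{s}, \emph{On $\epsilon$-sensitive monotone computations}, Comput. Complexity \textbf{29} (2020).

\bibitem{Kol92} V.~N. Kolokoltsov, \emph{On linear, additive, and homogeneous operators in idempotent analysis}, Idempotent Analysis, Adv. Soviet Math. 13, Amer. Math. Soc., 1992.

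\bibitem{KMR17} P.~K. Kothari, R.~Meka, and P.~Raghavendra, \emph{Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs}, STOC 2017.

\bibitem{LY94} R.~J. Lipton and N.~E. Young, \emph{Simple strategies for large zero-sum games with applications to complexity theory}, STOC 1994.

\bibitem{MN81} J.-F. Mertens and A.~Neyman, \emph{Stochastic games}, Internat. J. Game Theory \textbf{10} (1981).

\bibitem{ODo14} R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem{OP19} M.~de~Oliveira Oliveira and P.~Pudl\'ak, \emph{Representations of monotone Boolean functions by linear programs}, ACM Trans. Comput. Theory \textbf{11} (2019).

\bibitem{PT87} C.~H. Papadimitriou and J.~N. Tsitsiklis, \emph{The complexity of Markov decision processes}, Math. Oper. Res. \textbf{12} (1987).

\bibitem{Par26} F.~Part, \emph{Nonnegative rank bounds for the algebraic monotone calculus}, arXiv:2611.01055.

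\bibitem{PR17} T.~Pitassi and R.~Robere, \emph{Strongly exponential lower bounds for monotone computation}, STOC 2017.

\bibitem{Pud97} P.~Pudl\'ak, \emph{Lower bounds for resolution and cutting plane proofs and monotone computations}, J. Symbolic Logic \textbf{62} (1997).

\bibitem{RM99} R.~Raz and P.~McKenzie, \emph{Separation of the monotone NC hierarchy}, Combinatorica \textbf{19} (1999).

\bibitem{Raz85} A.~A. Razborov, \emph{Lower bounds on the monotone complexity of some Boolean functions}, Dokl. Akad. Nauk SSSR \textbf{281} (1985).

\bibitem{Raz90} A.~A. Razborov, \emph{Applications of matrix methods to the theory of lower bounds in computational complexity}, Combinatorica \textbf{10} (1990).

\bibitem{Sha53} L.~S. Shapley, \emph{Stochastic games}, Proc. Nat. Acad. Sci. U.S.A. \textbf{39} (1953).

\bibitem{She26} K.~Sheshadri, \emph{Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs with squares}, arXiv:2607.23471.

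\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer, \emph{Word problems requiring exponential time}, STOC 1973.

\bibitem{Tar88} \'E.~Tardos, \emph{The gap between monotone and non-monotone circuit complexity is exponential}, Combinatorica \textbf{8} (1988).

\end{thebibliography}

\end{document}
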